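# POLYNOMIAL–TRIGONOMETRIC REGRESSION VERSUS SMOOTHING SPLINES, ONE CURVE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a function $\mu$ on $[0,2\pi]$ is observed at $n$ points with uncorrelated errors of equal variance. We compare regression on a polynomial of degree $m$ plus sines and cosines with the smoothing spline that penalizes the $m$th derivative, each tuned optimally for the given $\mu$. When the points have spacing $2\pi/n$, the regression risk is at most twice the spline risk, for every $\mu$ and every $n>m$. For designs at Kolmogorov distance $\delta_n$ from a law with a continuous positive density, we find the sharp asymptotic bound on the risk ratio, provided the spline risk is of order strictly between $1/n$ and $1/(n\delta_n)$. It is about 1.341 for cubic splines and the uniform density. For the uniform density, $\delta_n=o(n^{-1/4})$, and any fixed $\mu$ with $2m$ square integrable derivatives that is not a polynomial of degree below $m$, the regression estimator is asymptotically strictly better. It improves on the cubic spline by at least 14 percent. An explicit limit formula shows how unequal spacing can reverse this conclusion.

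Keywords: Nonparametric regression; Trigonometric regression; Smoothing splines; Relative efficiency

## 1. INTRODUCTION

Nonparametric smoothers are usually compared by their maximum risks over a class of functions. Two methods can be equivalent in that sense and still differ greatly on the curve at hand. In this paper we compare two familiar smoothers separately for each regression function.

The model is

$$y_j=\mu(t_j)+\epsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$

where $0\le t_1<\dots<t_n\le2\pi$ and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. Eubank and Speckman (1987) studied the least squares fit of a low degree polynomial together with sines and cosines, which they called polynomial–trigonometric regression (PTR). They proved that it has the optimal rate over Sobolev classes, as smoothing splines do. In their simulations, quadratic PTR unexpectedly had smaller average loss than the cubic smoothing spline. They believed this to be systematic, but warned that sharp peaks or unequal spacing might favor the spline.

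This raises two questions. How much can PTR lose to the best smoothing spline on a single curve? On which curves does it win? We show that the loss is limited to a small factor, whose sharp asymptotic value is approached by narrow peaks. We also show that under a uniform design PTR eventually wins on every sufficiently smooth curve outside the null space of the spline penalty.

The closest earlier comparisons concern ridge regression, of which spline smoothing is a case. Dhillon, Foster, Kakade and Ungar (2013) showed that principal component regression has at most four times the risk of ridge regression. Kim, Fu, Bartlett, Lee and Wu (2026) extended dominance in rate to all monotone spectral filters. In those results the competing estimators share their eigenvectors. The PTR and spline hat matrices do not commute in general, and on smooth curves their different boundary behavior decides the comparison.

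That boundary behavior has been studied for each method separately. Rice and Rosenblatt (1983) found that the boundary typically dominates the integrated squared bias of a cubic smoothing spline. Barkhudaryan, Barkhudaryan and Poghosyan (2007) obtained exact unweighted $L_2$ error constants for Eckhoff's polynomial correction of a Fourier series. We need such constants for least squares with a design density that may differ at the two ends. The spline asymptotics in Lemmas 4 and 6 are of a known type (see also Speckman (1985) and Silverman (1984)), and are proved here in the form required.

Section 2 contains the main results and Section 3 treats sines or cosines alone. Section 4 is a summary. Supporting lemmas are in the Appendix.

## 2. POLYNOMIAL–TRIGONOMETRIC REGRESSION AND SMOOTHING SPLINES

Fix $m\ge1$ and let $n>m$. Put

$$\langle f,g\rangle_n=n^{-1}\sum_j f(t_j)\overline{g(t_j)},\qquad \langle f,g\rangle_v=(2\pi)^{-1}\int_0^{2\pi}f\bar g\,v\,dt,$$

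omitting $v$ when $v=1$, and let $\hat g_k=\langle g,e^{ikt}\rangle$. When convenient, a function is identified with its vector of values at the design points. Let $H^s$ be the Sobolev space of functions on $[0,2\pi]$ with $s$ square integrable derivatives. Write $\Delta_j(g)=g^{(j)}(2\pi)-g^{(j)}(0)$, and let $H^s_\circ$ be the subspace on which $\Delta_0=\dots=\Delta_{s-1}=0$. Note that $\Delta_0,\dots,\Delta_{s-1}$ can be given arbitrary values by a polynomial of degree at most $s$.

Let $V_{m,\lambda}$ be the span of $1,t,\dots,t^m$ and $\cos kt,\sin kt$, $1\le k\le\lambda$. The PTR estimator is the least squares fit from this space. With $\Pi_\lambda$ its hat matrix, its risk is

$$R_P(\lambda)=B_P^2(\lambda)+\sigma^2n^{-1}\operatorname{tr}\Pi_\lambda,\qquad B_P(\lambda)=\|(I-\Pi_\lambda)\mu\|_n .$$

The smoothing spline minimizes $\|y-f\|_n^2+\kappa^{-2m}\|f^{(m)}\|^2$ over $H^m$. Its hat matrix is $S=(I+\kappa^{-2m}A)^{-1}$, where the symmetric matrix $A$ is defined by

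$$\langle Ax,x\rangle_n=\min\{\|f^{(m)}\|^2:\ f\in H^m,\ f(t_j)=x_j\text{ for all }j\}.\tag{2.1}$$

Its risk is

$$R_S(\kappa)=B_S^2(\kappa)+\sigma^2n^{-1}\operatorname{tr}S^2,\qquad B_S(\kappa)=\|(I-S)\mu\|_n .$$

We compare $R_P=\min_{\lambda\ge0}R_P(\lambda)$ with $R_S=\inf_{\kappa>0}R_S(\kappa)$. The case $m=2$ sets quadratic PTR against the cubic spline. For both methods, the bias decreases and the variance increases with the smoothing parameter.

The link between the methods is that a natural spline is a polynomial of degree at most $m$ plus a periodic spline, a representation found in Craven and Wahba (1979). The minimizer $f$ in (2.1) satisfies $\langle f^{(m)},h^{(m)}\rangle=\langle Ax,h\rangle_n$ for all $h\in H^m$. Write $f=p+g$ with $\deg p\le m$ and $g\in H^m_\circ$. The constant $p^{(m)}$ is orthogonal to $h^{(m)}$ for $h\in H^m_\circ$. Hence every vector $x$ has a decomposition

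$$x=p+g,\qquad \langle g^{(m)},h^{(m)}\rangle=\langle Ax,h\rangle_n\quad\text{for all }h\in H^m_\circ .\tag{2.2}$$

**Theorem 1.** If $t_{j+1}-t_j=2\pi/n$ for all $j$, then $R_P\le2R_S$ for every $\mu$.

No smoothness is assumed. For a polynomial of degree below $m$ the ratio is $(m+1)/m$, so the constant is best possible when $m=1$.

*Proof.* Define $A_\circ$ and $S_\circ$ as above, with $H^m_\circ$ in place of $H^m$. Then $A\le A_\circ$. The matrix $A_\circ$ annihilates constants. On the frequencies $\pm k$, $1\le k\le n/2$, it has eigenvalue $\{\sum_l(k+ln)^{-2m}\}^{-1}$. The sum is convex in $k\in(0,n)$ and symmetric about $n/2$, so the corresponding eigenvalues $b_k$ of $I-S_\circ$ increase with $k$.

By (2.2), $g$ is the minimal periodic interpolant of $x-p$, and $A_\circ(x-p)=Ax$. Take $x=S\mu$. Then $\mu-x=\kappa^{-2m}A_\circ(x-p)$, which gives

$$(I-S)\mu=(I-S_\circ)(\mu-p).$$

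If $z_k$ is the squared norm of the component of $\mu-p$ at frequencies $\pm k$, it follows that

$$B_S^2(\kappa)=\sum_k b_k^2z_k,\qquad B_P^2(\lambda)\le\sum_{k>\lambda}z_k .$$

Let $\Lambda\le n/2$ be a random nonnegative integer with $\Pr(\Lambda\ge k)=(1-2b_k^2)_+$. Then $EB_P^2(\Lambda)\le2B_S^2(\kappa)$. The ordered eigenvalues $s_1\ge\dots\ge s_n$ of $S$ dominate those of $S_\circ$, and $s_1=\dots=s_m=1$. Since $1-2b^2\le2(1-b)^2$,

$$E\operatorname{tr}\Pi_\Lambda\le m+1+\sum_{j=2}^n\min(1,2s_j^2)\le2m+2\sum_{j>m}s_j^2=2\operatorname{tr}S^2 .$$

Thus $R_P\le ER_P(\Lambda)\le2R_S(\kappa)$ for every $\kappa$. □

### 2.1 ASYMPTOTIC PROPERTIES

Let $w/(2\pi)$ be a continuous positive probability density on $[0,2\pi]$, so that $w=1$ is the uniform case. Let $\delta_n$ be the Kolmogorov distance between this law and the empirical law of the design, and assume $\delta_n\to0$. Quantile designs have $\delta_n=O(1/n)$. Random samples have $\delta_n=O(n^{-1/2}\log n)$ almost surely. Integration by parts gives

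$$|\langle f,g\rangle_n-\langle f,g\rangle_w|\le2\pi\delta_n(\|f\|\|g'\|+\|f'\|\|g\|),\qquad f,g\in H^1.\tag{2.3}$$

With $\bar w=\max w$, it follows for any $\kappa>0$ and $g\in H^1_\circ$ that

$$\|g\|_n^2\le\sum_k\omega_k|\hat g_k|^2,\qquad \omega_k=\bar w+2\pi\delta_n(\kappa+k^2/\kappa).\tag{2.4}$$

Define $\gamma=\pi/(2m)$, $b(u)=u^{2m}/(1+u^{2m})$, and

$$c=\int_0^\infty(1-b)^2du=\Big(1-\frac1{2m}\Big)\frac{\gamma}{\sin\gamma},\qquad M=\frac1{2\pi}\int_0^{2\pi}w^{1/(2m)}dt .$$

Finally, put $\theta=M\bar w^{-1/(2m)}\le1$ and

$$C_m(\theta)=\max_{x>0}\ \frac{x}{c\theta+\int_0^xb(u)^2du}.\tag{2.5}$$

The maximum is attained and exceeds one, because $\int_0^\infty(1-b^2)du>c$.

**Theorem 2.** Allow $\mu$ to depend on $n$, and suppose that

$$nR_S\to\infty,\qquad n\delta_nR_S\to0 .\tag{2.6}$$

(i) Then $\limsup R_P/R_S\le C_m(\theta)$.

(ii) For each $C'<C_m(\theta)$, some sequence of trigonometric polynomials satisfies (2.6) and has $\liminf R_P/R_S>C'$.

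The first condition in (2.6) excludes parametric rates. For quantile designs the second holds whenever $R_S\to0$. Numerical evaluation of (2.5) gives $C_2(1)\approx1.341$.

*Proof.* (i) The main step is a matrix inequality that replaces simultaneous diagonalization. The numbers $q_k=k^{2m}/\omega_k$ increase with $|k|$, and $\Pi_k=I$ for large $k$. Set

$$Q=\sum_{k\ge1}q_k(\Pi_k-\Pi_{k-1}).$$

Decompose $x$ as in (2.2). Truncating the Fourier series of $g$ and using (2.4), we obtain

$$\|Qx\|_n^2=\sum_{\lambda\ge0}(q_{\lambda+1}^2-q_\lambda^2)\|(I-\Pi_\lambda)x\|_n^2\le\sum_kq_k^2\omega_k|\hat g_k|^2 .$$

Let $\Sigma_L$ be the last sum restricted to $|k|\le L$. Taking $h=\sum_{|k|\le L}q_k\hat g_ke^{ikt}$ in (2.2) and using (2.4) again,

$$\Sigma_L=\langle Ax,h\rangle_n\le\|Ax\|_n\Sigma_L^{1/2}.$$

Therefore $Q^2\le A^2$.

On positive definite matrices the square root preserves order and inversion reverses it (Bhatia (1997, Chapter V)). So the map

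$$X\mapsto(I+2\kappa^{2m}X^{-1/2}+\kappa^{4m}X^{-1})^{-1}$$

preserves order. Apply it to $Q^2+\varepsilon I\le A^2+\varepsilon I$ and let $\varepsilon\downarrow0$. Writing now $b_k=q_k/(q_k+\kappa^{2m})$, we get

$$\sum_{k\ge1}b_k^2(\Pi_k-\Pi_{k-1})\le(I-S)^2 .\tag{2.7}$$

Let $C=C_m(\theta)$ and suppose $\kappa\delta_n\to0$. Choose $\Lambda$ with $\Pr(\Lambda\ge k)=(1-Cb_k^2)_+$. By (2.7), $EB_P^2(\Lambda)\le CB_S^2(\kappa)$. In terms of $u=k/\kappa$,

$$b_k=\frac{u^{2m}}{u^{2m}+\bar w+2\pi\kappa\delta_n(1+u^2)} .$$

Hence $(1-Cb_k^2)_+$ decreases in $u$ and, as $C>1$, eventually vanishes outside a fixed interval. Bounding the sum by an integral gives

$$E\Lambda\le(1+o(1))\,\kappa\bar w^{1/(2m)}\int_0^\infty(1-Cb^2)_+du .$$

This integral is $\max_x\{x-C\int_0^xb^2\}$, which equals $Cc\theta$ by (2.5). Thus

$$R_P\le CB_S^2(\kappa)+\sigma^2n^{-1}\{m+1+(C+o(1))\,2cM\kappa\}.\tag{2.8}$$

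Now choose $\kappa$ with $R_S(\kappa)\le(1+1/n)R_S$. Lemma 4 states that $\operatorname{tr}S^2\sim2cM\kappa$ when $\kappa\to\infty$ and $\kappa\delta_n\to0$. With (2.6) and monotonicity, this forces $\kappa=O(nR_S)$, so (2.8) applies. Considering separately subsequences with bounded and divergent $\kappa$, we also have $2cM\kappa\le\operatorname{tr}S^2+o(nR_S)$. Part (i) follows.

(ii) Fix $t_0\in(0,2\pi)$ and $x>0$. Let $\kappa\to\infty$ with $\kappa\delta_n\to0$, and put

$$\mu(t)=a\sum_{|k|\le x\ell}e^{ik(t-t_0)},\qquad \ell=\kappa w(t_0)^{1/(2m)},\qquad a^2=\frac{\sigma^2}{nw(t_0)} .\tag{2.9}$$

Take $\lambda=\lfloor u\ell\rfloor$ with $0<u<x$. By Lemma 1, $\operatorname{tr}\Pi_\lambda\sim2u\ell$ and $B_P(\lambda)\sim\|\mu-f\|_w$, where $f$ is the $\|\cdot\|_w$ projection of $\mu$ on $V_{m,\lambda}$. Since $\|f\|=O(a\ell^{1/2})$, the same lemma shows that the $\hat f_k$, $|k|>\lambda$, have size and total variation $O(a)$.

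Let $\phi$ be the part of the sum (2.9) with $|k|>\lambda$. The partial sums of $e^{-ikt_0}$ are bounded, so summation by parts gives $\langle\phi,f\rangle=O(a^2)$. By Lemma 2,

$$\|\mu-f\|_w^2\ge\frac{|\langle\phi,\mu-f\rangle|^2}{\|\phi\|_{1/w}^2}\sim\frac{2\sigma^2\ell(x-u)}{n}.$$

Using this on a fine grid of values of $u$, with monotonicity of bias and variance, gives $R_P\ge(1+o(1))2\sigma^2x\ell/n$.

For the spline, put $z=a\sum_{|k|\le x\ell}b(k/\ell)e^{ik(t-t_0)}$ and $f=\mu-z$. Then $(-1)^m\kappa^{-2m}f^{(2m)}=w(t_0)z$. Summation by parts gives $f^{(j)}=O(a\kappa^j)$ at both endpoints. By (A.3) and (A.5),

$$\langle z,h\rangle_w-\kappa^{-2m}\langle f^{(m)},h^{(m)}\rangle=\langle(w-w(t_0))z,h\rangle+O(a\kappa^{-1/2})N(h),$$

where $N$ is the norm defined before Lemma 4. Lemma 2 gives $\|(w-w(t_0))z\|=o(a\kappa^{1/2})$. So Lemma 5 applies with $\eta=a\kappa^{1/2}$, and

$$R_S(\kappa)\sim\frac{2\sigma^2\ell}{n}\Big\{\int_0^xb^2du+cMw(t_0)^{-1/(2m)}\Big\}.$$

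Take the maximizing $x$ in (2.5) and $w(t_0)$ close to $\bar w$ to obtain the stated ratio.

The last display gives $n\delta_nR_S\to0$. If $nR_S$ were bounded along a subsequence, nearly optimal values of $\kappa$ would be bounded there. Then (2.8) would make $nR_P$ bounded, which it is not. Hence (2.6) holds. □

For a fixed smooth curve the comparison usually goes the other way. Write $w_0=w(0)$, $w_1=w(2\pi)$, and

$$\tau=\frac1{2\pi}\log\frac{w_1}{w_0},\qquad \tilde w=\sqrt{w_0w_1}\,\frac{|\Gamma(m+1+i\tau)|^2}{(m!)^2}.$$

Let $\nu_0,\nu_1,\tilde\nu$ be $w_0,w_1,\tilde w$ divided by $M^{2m}$. All three equal one in the uniform case. Set

$$\rho_m=\left\{\frac{4^{m+1}m\sin\gamma}{\pi(2m+1)\binom{2m}{m}^2c^{2m+1}}\right\}^{1/(2m+2)} .$$

Lemma 7 shows that $\rho_m<1$ for all $m$. We have $\rho_1\approx.967$, $\rho_2\approx.858$, and $\rho_m\to1/2$ by Stirling's formula.

**Theorem 3.** Let $\mu$ be fixed and $\delta_n=o(n^{-1/4})$.

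(i) If $\mu\in H^{m+1}$, and $a_0=\mu^{(m)}(0)$ and $a_1=\mu^{(m)}(2\pi)$ are not both zero, then

$$\frac{R_P}{R_S}\to\rho_m\left\{\frac{\tilde\nu\,(a_1-a_0)^2}{2\big(a_0^2\nu_0^{-1/(2m)}+a_1^2\nu_1^{-1/(2m)}\big)}\right\}^{1/(2m+2)} .\tag{2.10}$$

(ii) Suppose $\nu_0,\nu_1\le1$. There is a constant $\rho_m^*<1$, depending only on $m$, such that $\limsup R_P/R_S\le\rho_m^*$ for every $\mu\in H^{2m}$ that is not a polynomial of degree below $m$. One can take $\rho_2^*=\rho_2$.

*Proof.* Suppose first that $\mu^{(r)}$ is nonzero at some endpoint for some $m\le r<2m$. Take the least such $r$, and let $a_0,a_1$ be the endpoint values of $\mu^{(r)}$. In part (i), $r=m$.

Use the parameter $x=\lambda$ for PTR and $x=cM\kappa$ for the spline. When $x$ is of order $n^{1/(2r+2)}$ we have $x\delta_n\to0$. By Lemmas 1 and 4, both variances are then asymptotic to $2\sigma^2x/n$. Lemmas 3 and 6 give

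$$B_S^2\sim D_Sx^{-2r-1},\qquad B_P^2\le(D_P+o(1))x^{-2r-1},$$

with equality in the second relation if $r=m$. Here

$$D_S=\frac{\beta_rc^{2r+1}M^{2m}}{2\pi}\sum_{l=0}^1a_l^2\nu_l^{1-(2r+1)/(2m)},\qquad D_P=\frac{\alpha_rM^{2m}\nu\,(a_1-a_0)^2}{2\pi^2},$$

where $\nu=\tilde\nu$ if $r=m$ and $\nu=(\nu_0+\nu_1)/2$ otherwise. The constants $\alpha_r,\beta_r$ are defined in the Appendix.

The minimum over $x$ of $Dx^{-2r-1}+2\sigma^2x/n$ is proportional to $D^{1/(2r+2)}$. By monotonicity, values of $x$ of another order cannot improve on an exact asymptotic minimum. With $Z_r=2\alpha_r/(\pi\beta_rc^{2r+1})$, we conclude that

$$\limsup\Big(\frac{R_P}{R_S}\Big)^{2r+2}\le\frac{D_P}{D_S}=Z_r\,\frac{\nu(a_1-a_0)^2}{2\sum_la_l^2\nu_l^{1-(2r+1)/(2m)}},$$

and that the right side is the limit when $r=m$. Lemma 7 gives $Z_m=\rho_m^{2m+2}$, which proves (i).

If $\nu_0,\nu_1\le1$, the last fraction is at most one. Indeed $\tilde\nu\le\sqrt{\nu_0\nu_1}$, the exponent of $\nu_l$ is negative, and $(a_1-a_0)^2\le2(a_0^2+a_1^2)$. By Lemma 7 we may take $\rho_m^*=\max_rZ_r^{1/(2r+2)}$.

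If there is no such $r$, Lemmas 3 and 6 give $B_P^2=o(\lambda^{-4m})$ and $\liminf\kappa^{4m}B_S^2>0$. Then $R_P=o(n^{-4m/(4m+1)})=o(R_S)$. □

### 2.2 SELECTION OF λ

The upper bounds survive a data driven choice of $\lambda$. Suppose that the errors are independent and identically distributed with finite eighth moment, that $\sigma^2$ is known, and that $nR_P\to\infty$. Let $\hat\lambda$ minimize $\|y-\Pi_\lambda y\|_n^2+2\sigma^2n^{-1}\operatorname{tr}\Pi_\lambda$, and let $L(\lambda)=\|\mu-\Pi_\lambda y\|_n^2$. For nested projections under these conditions, Li (1987) proves that $L(\hat\lambda)/\min_\lambda L(\lambda)\to1$ in probability.

At the risk minimizing $\lambda$, the loss has mean $R_P$ and variance $O(R_P/n)$. Hence $L(\hat\lambda)\le(1+o_p(1))R_P$. Our upper bounds therefore hold asymptotically, in probability, for $L(\hat\lambda)/R_S$, although the spline is still tuned with knowledge of $\mu$.

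### 2.3 EXAMPLES

Take $m=2$ and $w=1$. The limit in (2.10) becomes

$$\rho_2\left\{\frac{(\mu''(2\pi)-\mu''(0))^2}{2(\mu''(0)^2+\mu''(2\pi)^2)}\right\}^{1/6}.$$

It is about .858 for $(t-\pi)^3$ and .764 for $t^3$. It is zero for $(t-\pi)^4$, so no constant can give a converse to Theorem 1. Eubank and Speckman observed a ratio of average losses of $.0197/.0210\approx.94$, with $n=41$ and both methods tuned by generalized cross-validation. This agrees in direction with the limit.

Their two warnings are also borne out. The least favorable functions (2.9) are narrow peaks, placed where the design is densest. Moreover $C_m(\theta)\to\infty$ as $\theta\to0$, so no bound holds uniformly over design densities. Unequal spacing can reverse the comparison even for a smooth curve. If $\nu_0=\nu_1=\nu$ and $\mu=(t-\pi)^3$, the limit is $\rho_2\nu^{5/24}$. It exceeds one exactly when $\nu>\rho_2^{-24/5}\approx2.09$.

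## 3. OTHER ESTIMATORS

Eubank and Speckman also proposed sine and cosine versions of PTR and left the choice among the three open. On our interval, these regress on $1,\dots,t^d$ and either $\sin(kt/2)$ with $d$ odd, or $\cos(kt/2)$ with $d$ even, for $1\le k\le\lambda$. Let $R_{[d]}$ be the minimum risk over $\lambda$.

**Theorem 4.** (i) Under (2.6), $\limsup R_{[d]}/R_S\le C_m(\theta)$ for $d=m-1$ and $d=m$.

(ii) Under the conditions of Theorem 3(i), with $w=1$, we have $R_{[m-1]}/R_S\to\rho_m$ and $R_{[m]}/R_S\to0$.

For $m=2$, part (ii) and (2.10) order all four methods on such curves. From best to worst, with ties possible among the first three, they are quadratic–cosine regression, quadratic PTR, linear–sine regression and the cubic spline, as measured by the limiting ratio to $R_S$.

*Proof.* Call an order $j$ constrained if $j-d$ is odd. Replace $H^s_\circ$ by the functions in $H^s$ whose constrained derivatives of order below $s$ vanish at both ends. Their sine or cosine series may be differentiated $s$ times termwise in $L_2$, so (2.4) holds with $k/2$ for $k$.

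By repeated integration, a polynomial of degree at most $d$ can match any endpoint values of the constrained derivatives of order at most $d$. This gives the decomposition in (2.2). The term $\langle p^{(m)},h^{(m)}\rangle$ again vanishes, since either $p^{(m)}=0$, or $d=m$ and $h^{(m-1)}$ is zero at both ends. The proof of Theorem 2(i) now applies. There are twice as many frequencies and each costs one degree of freedom, so (2.8) is unchanged. This proves (i).

For (ii), the orthonormal coefficients of a polynomial $p$ are, for $k\ge1$,

$$\frac{\sqrt2}{2\pi}\sum_{j\ \mathrm{constrained}}\pm\{p^{(j)}(0)-(-1)^kp^{(j)}(2\pi)\}(k/2)^{-j-1},$$

with signs depending only on $j$. The proof of Lemma 1 applies to even and odd $k$ separately. As in Lemma 3, functions in the modified $H^{m+1}_\circ$ have squared bias $o(\lambda^{-2m-2})$. If $d=m$, then $\mu$ is such a function plus a fitted polynomial, and hence $R_{[m]}=o(R_S)$.

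If $d=m-1$, we may replace $\mu$ by a polynomial of degree at most $m+1$ with the same $a_0,a_1$. The terms with $j<m$ can be chosen freely and independently for even and odd $k$. Minimizing the two Riemann sums gives squared bias asymptotic to

$$\frac{\alpha_m}{2\pi^2}\{(a_0-a_1)^2+(a_0+a_1)^2\}(\lambda/2)^{-2m-1}.$$

Thus (2.10) holds with $(a_1-a_0)^2$ replaced by $2(a_0^2+a_1^2)$. □

## 4. SUMMARY AND CONCLUSIONS

For equally spaced data, optimally tuned quadratic PTR has at most twice the risk of the optimally tuned cubic smoothing spline. Under (2.6) the sharp limiting factor is about 1.341. For each fixed nonlinear curve in $H^4$ the limiting factor is below .86, and it can be zero. The advantage seen in simulations thus has a theoretical basis, and (2.5) and (2.10) measure how peaks and uneven designs can offset it.

These conclusions concern mean squared error averaged over the design, and not pointwise error. For $m\ge2$ we have not found the best constant in Theorem 1. It lies between $(m+1)/m$ and 2.

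## APPENDIX

Throughout, $\lambda,\kappa\to\infty$ with $\lambda\delta_n,\kappa\delta_n\to0$. In Lemmas 1–3 we allow complex coefficients in $V_{d,\lambda}$. This does not change the distance from a real function to that space.

**Lemma 1.** Fix $d\ge1$. A function $f$ is in $V_{d,\lambda}$ if and only if there is a polynomial $p$ of degree below $d$ with

$$\hat f_k=up(u),\qquad u=\lambda/k,\quad|k|>\lambda .\tag{A.1}$$

Uniformly in such $f$, the coefficients of $p$ are $O(\lambda^{-1/2}\|f\|)$, and $\|f\|_n^2=(1+O(\lambda\delta_n))\|f\|_w^2$.

*Proof.* For a polynomial $f$ and $k\ne0$,

$$\hat f_k=-(2\pi)^{-1}\sum_j\Delta_j(f)(ik)^{-j-1}.\tag{A.2}$$

This proves the first claim. The second follows because $\lambda^{-1}\sum_{|k|>\lambda}|up(u)|^2\to\int_{-1}^1|p|^2du$, a positive definite form on a finite dimensional space.

The coefficients of $f'$ are $ik\hat f_k-i\lambda p(0)$. For $|k|>\lambda$ these equal $i\lambda\{p(u)-p(0)\}$. Hence $\|f'\|=O(\lambda\|f\|)$, and (2.3) gives the last claim. □

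For $F\in L_2(\mathbb R)$ let $\check F(x)=\int F(\xi)e^{i\xi x}d\xi$. Write $F=F^++F^-$ for the orthogonal decomposition in which the transform of $F^\pm$ is supported on $\pm x\ge0$. Put $g_\ell[F](t)=\sum_kF(k/\ell)e^{ikt}$.

**Lemma 2.** Let $F(\xi)=O((1+|\xi|)^{-1})$ have finitely many discontinuities, and let $v\ge0$ be continuous on $[0,2\pi]$. As $\ell\to\infty$,

$$\ell^{-1}\|g_\ell[F]\|_v^2\to v(0)\int|F^+|^2+v(2\pi)\int|F^-|^2 .$$

For the translate $g_\ell[F](t-t_0)$, $0<t_0<2\pi$, the limit is $v(t_0)\int|F|^2$.

*Proof.* For Schwartz functions, use Poisson's formula $g_\ell[F](t)=\ell\sum_j\check F(\ell(t+2\pi j))$ and Plancherel's theorem. In general, approximate $F$ in $L_2$ by a Schwartz function $F_1$. Parseval's identity and Riemann sums give $\ell^{-1}\|g_\ell[F-F_1]\|^2\to\int|F-F_1|^2$. □

For $r\ge m$, let $\mathcal P_r$ consist of the polynomials $u^r+(\text{degree below }m)$, and let $\alpha_r=\min_{p\in\mathcal P_r}\frac12\int_{-1}^1|p|^2du$. The monic Legendre polynomial gives $\alpha_m=4^m/\{(2m+1)\binom{2m}m^2\}$.

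**Lemma 3.** Let $r\ge m$, $\mu\in H^{r+1}$, and $\Delta_j(\mu)=0$ for $m\le j<r$. Then

$$B_P^2(\lambda)\le\Big\{\frac{w_0+w_1}2\cdot\frac{\alpha_r\Delta_r(\mu)^2}{2\pi^2}+o(1)\Big\}\lambda^{-2r-1}.$$

If $r=m$, equality holds with $\tilde w$ in place of $(w_0+w_1)/2$. If $\Delta_r(\mu)=0$, then $B_P^2(\lambda)=o(\lambda^{-2r-2})$.

*Proof.* Write $\mu$ as a polynomial of degree at most $r+1$ plus an element of $H^{r+1}_\circ$. By (2.4) with $\kappa=\lambda$, the Fourier tail of the second term has $\|\cdot\|_n$ norm $o(\lambda^{-r-1})$. If $\Delta_r(\mu)=0$, the polynomial has degree at most $m$ and we are done. Otherwise Lemma 1 and (A.2) give

$$B_P(\lambda)=(1+o(1))(2\pi)^{-1}|\Delta_r(\mu)|\lambda^{-r-1}J^{1/2}+o(\lambda^{-r-1}),$$

where $J$ is the minimum of $\|f\|_w^2$ over all $f$ satisfying (A.1) with $p\in\mathcal P_r$.

Let $p$ attain $\alpha_r$. Set $F(\xi)=\xi^{-1}p(1/\xi)$ for $|\xi|>1$, and $F=0$ elsewhere. As $F$ is real, $\int|F^+|^2=\int|F^-|^2=\alpha_r$. The function $g_\lambda[F]$ is admissible, so Lemma 2 gives $J\le\lambda\{(w_0+w_1)\alpha_r+o(1)\}$.

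It remains to prove $J\sim2\lambda\tilde w\alpha_m$ when $r=m$. Let $\chi_0(u)=\{(1-u)/(1+u)\}^{i\tau}$ on $(-1,1)$. Define the monic Jacobi polynomial $q$ by

$$\chi_0q=(-1)^m\frac{m!}{(2m)!}\frac{d^m}{du^m}\{\chi_0(u)(1-u^2)^m\}.$$

Integration by parts and the beta integral show that, for every $p\in\mathcal P_m$,

$$\sqrt{w_0w_1}\int_{-1}^1\chi_0q\bar p\,du=\sqrt{w_0w_1}\,\frac{2^{2m+1}(m!)^2|\Gamma(m+1+i\tau)|^2}{(2m)!\,(2m+1)!}=2\tilde w\alpha_m=:T .$$

With $u=1/\xi$, set $G(\xi)=\sqrt{w_0w_1}\,u\chi_0(u)q(u)$ for $|\xi|>1$, and $G=0$ elsewhere. We seek $F$ and $p\in\mathcal P_m$ such that

$$F(\xi)=up(u)\quad(|\xi|>1),\qquad w_0F^++w_1F^-=G .$$

If $w_0=w_1$, take $F=G/w_0$. Otherwise we use the classical solution of a scalar Riemann–Hilbert problem (Muskhelishvili (1953)). The function $\chi(z)=\{(z-1)/(z+1)\}^{i\tau}$ is bounded and analytic off $[-1,1]$, with $\chi(\infty)=1$. Let $p$ be the polynomial part of $\chi q$ at infinity, and let $\Phi=p-\chi q$. Then $\Phi(z)=O((1+|z|)^{-1})$. Its boundary values $\Phi_\pm$ from above and below agree for $|u|>1$, while

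$$\Phi_\pm=p-(w_0/w_1)^{\pm1/2}\chi_0q,\qquad|u|<1 .$$

Define $F=F^++F^-$ by

$$F^+(\xi)=\frac{w_1\,u\Phi_+(u)}{w_1-w_0},\qquad F^-(\xi)=-\frac{w_0\,u\Phi_-(u)}{w_1-w_0}.$$

These extend analytically to the lower and upper half planes respectively, and are $O((1+|\xi|)^{-1})$ there. By the Paley–Wiener theorem their transforms have the required supports. Substitution verifies both desired identities.

In either case, $w_0\int|F^+|^2+w_1\int|F^-|^2=\int G\bar F=T$. By Lemma 2, both $\|g_\lambda[F]\|_w^2$ and $\|g_\lambda[G]\|_{1/w}^2$ are asymptotic to $\lambda T$. The first gives $J\le(1+o(1))\lambda T$.

Let $f$ attain $J$. By Lemma 1, its polynomial in (A.1) has bounded coefficients. Since $G$ vanishes on $[-1,1]$, Riemann sums give $\langle g_\lambda[G],f\rangle\sim\lambda T$. The Cauchy–Schwarz inequality then yields $J\ge(1+o(1))\lambda T$. □

For the spline, define on real $H^m$

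$$[g,h]=\langle g,h\rangle_w+\kappa^{-2m}\langle g^{(m)},h^{(m)}\rangle,\qquad N(h)=[h,h]^{1/2},$$

and define $[g,h]_n$ likewise using $\langle g,h\rangle_n$. The Sobolev interpolation inequalities give

$$\|h^{(j)}\|=O(\kappa^j)N(h)\ \ (j\le m),\qquad\sup|h^{(j)}|=O(\kappa^{j+1/2})N(h)\ \ (j<m).\tag{A.3}$$

By (2.3), therefore,

$$[g,h]_n-[g,h]=O(\kappa\delta_n)N(g)N(h).\tag{A.4}$$

For $s\le m$ and $f\in H^{m+s}$, integration by parts gives

$$\langle f^{(m)},h^{(m)}\rangle=\frac1{2\pi}\sum_{j<s}(-1)^jf^{(m+j)}h^{(m-1-j)}\Big|_0^{2\pi}+(-1)^s\langle f^{(m+s)},h^{(m-s)}\rangle.\tag{A.5}$$

**Lemma 4.** $\operatorname{tr}S^2\sim2cM\kappa$.

*Proof.* For $0<s<1$, let $K(s)$ be the number of eigenvalues of $S$ exceeding $s$. It is the largest dimension of a subspace of $H^m$ on which $\|h\|_n^2/[h,h]_n>s$. By (A.4), this quotient differs uniformly by $o(1)$ from $\|h\|_w^2/[h,h]$.

Weyl's law states that the largest dimension of a subspace on which $\|h^{(m)}\|^2<x^{2m}\|h\|_w^2$ is asymptotic to $2Mx$. To see this, divide the interval into finitely many pieces on which $w$ is nearly constant, and impose periodic conditions on each. Changing finitely many boundary conditions alters the count by $O(1)$.

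Thus $K(s)\sim2M\kappa(1/s-1)^{1/(2m)}$. The spline $f$ fitted to the $j$th unit vector has $[f,f]_n=f(t_j)/n$, so (A.3) and (A.4) give $S_{jj}=f(t_j)=O(\kappa/n)$. Hence $sK(s)\le\operatorname{tr}S=O(\kappa)$. Bounded convergence in $\operatorname{tr}S^2=\int_0^12sK(s)ds$ completes the proof. □

**Lemma 5.** Let $\mu,z\in H^m$ and $\eta>0$, all possibly depending on $n$. Suppose that $N(z)=O(\eta)$ and, uniformly in $h$,

$$[z,h]-\kappa^{-2m}\langle\mu^{(m)},h^{(m)}\rangle=o(\eta)N(h).$$

Then $B_S^2(\kappa)=\|z\|_w^2+o(\eta^2)$.

*Proof.* Let $z_*$ be $\mu$ minus its spline smooth. The normal equations read

$$[z_*,h]_n=\kappa^{-2m}\langle\mu^{(m)},h^{(m)}\rangle.\tag{A.6}$$

By (A.4), $[z-z_*,h]_n=o(\eta)N(h)$. Taking $h=z-z_*$ gives $N(z-z_*)=o(\eta)$. Apply (A.4) once more to $B_S^2=\|z_*\|_n^2$. □

For $m\le r<2m$, let $\psi_r$ be the decaying solution on $[0,\infty)$ of

$$\psi+(-1)^m\psi^{(2m)}=0,\qquad\psi^{(j)}(0)=\mathbf 1_{\{j=r\}}\quad(m\le j<2m).$$

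It is a unique combination of $m$ decaying exponentials, since the conditions form a Vandermonde system. Put $\beta_r=\int_0^\infty\psi_r^2dt$.

**Lemma 6.** (i) Let $m\le r<2m$ and $\mu\in H^{r+1}$. Suppose $\mu^{(j)}$ vanishes at both ends for $m\le j<r$, and let $a_0,a_1$ be the endpoint values of $\mu^{(r)}$. Then

$$\kappa^{2r+1}B_S^2(\kappa)\to\frac{\beta_r}{2\pi}\sum_{l=0}^1a_l^2w_l^{1-(2r+1)/(2m)} .$$

(ii) Suppose $\mu\in H^{2m}$ is not a polynomial of degree below $m$, and $\mu^{(j)}$ vanishes at both ends for $m\le j<2m$. Then $\liminf\kappa^{2m}B_S(\kappa)>0$.

*Proof.* (i) Put $\kappa_l=\kappa w_l^{1/(2m)}$, $\eta=\kappa^{-r-1/2}$, and $z=z_0+z_1$, where

$$z_0(t)=a_0\kappa_0^{-r}\psi_r(\kappa_0t),\qquad z_1(t)=a_1(-\kappa_1)^{-r}\psi_r(\kappa_1(2\pi-t)).$$

Then $N(z)=O(\eta)$. Apply (A.5) to $z$ with $s=m$, and to $\mu$ with $s=r-m+1$. The boundary terms cancel up to an exponentially small multiple of $N(h)$. Using the differential equation and (A.3),

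$$[z,h]-\kappa^{-2m}\langle\mu^{(m)},h^{(m)}\rangle=\sum_l\langle(w-w_l)z_l,h\rangle+O(\kappa^{-r-1})N(h).$$

This is $o(\eta)N(h)$ by continuity of $w$. Now use Lemma 5.

(ii) By (A.5) and (A.6), $[z_*,h]_n=(-1)^m\kappa^{-2m}\langle\mu^{(2m)},h\rangle$. Hence $N(z_*)=O(\kappa^{-2m})$ and $\|z_*^{(m)}\|\to0$. For each fixed $h$, therefore,

$$\kappa^{2m}\langle z_*,h\rangle_n\to(-1)^m\langle\mu^{(2m)},h\rangle .$$

For $h=\mu$ the limit is $\|\mu^{(m)}\|^2>0$. The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 7.** For $m\le r<2m$, the number $Z_r=2\alpha_r/(\pi\beta_rc^{2r+1})$ is less than one. Also $Z_m=\rho_m^{2m+2}$, and $Z_3^{1/8}<\rho_2$ when $m=2$.

*Proof.* Write $r=m+j$ and $g=\psi_r^{(m)}$. Among the derivatives of $g$ at zero of order below $m$, the $j$th equals one and the others vanish. Also $\beta_r=\int_0^\infty(g^{(m)})^2$. We use the integral

$$I_j=\frac1{2\pi}\int_{-\infty}^\infty\frac{\xi^{2j}\,d\xi}{1+\xi^{2m}}=\frac1{2m\sin((2j+1)\gamma)} .$$

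Let $P$ be the monic polynomial whose roots are the $m$ decaying exponents. Then $P(0)=1$ and $|P(i\xi)|^2=1+\xi^{2m}$. When $j=0$, the equation $P(d/dt)g=0$ shows that $g^{(m)}$ has Laplace transform $-s^{m-1}/P(s)$. Thus $\beta_m=I_{m-1}=1/(2m\sin\gamma)$, which gives $Z_m=\rho_m^{2m+2}$.

For any $j$, the function $g$ solves the Euler equation for $\mathcal E=\int_0^\infty\{g^2+(g^{(m)})^2\}$. It therefore minimizes $\mathcal E$ subject to its $m$ initial values. The functions $s^{-j}g(st)$ have the same initial values, and differentiation at $s=1$ yields $\beta_r=(2j+1)\mathcal E/(2m)$.

The extension $g(-t)=(-1)^jg(t)$ belongs to $H^m(\mathbb R)$. Fourier inversion and the Cauchy–Schwarz inequality give $1=g^{(j)}(0)^2\le2\mathcal EI_j$. Hence $\mathcal E\ge m\sin\gamma\ge1$ and

$$\beta_r\ge\frac{2j+1}{2m}.$$

For $m\ge2$, choose $l\in\{m-2,m-1\}$ with the parity of $r$. Approximating $u^r$ by a multiple of $u^l$ gives

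$$\alpha_r\le\frac1{2r+1}\Big(\frac{r-l}{r+l+1}\Big)^2\le\frac1{2r+1}\Big(\frac{j+2}{2m+j-1}\Big)^2 .$$

If $m\ge3$, these bounds give $\alpha_r/\beta_r\le4/25$ for $j=0$, and $\alpha_r/\beta_r\le\frac13(4/7)^2<4/25$ for $j\ge1$. Moreover $c^{-(2r+1)}\le(1-\frac1{2m})^{-(4m-1)}\le e^{11/5}$. Hence $Z_r\le8e^{11/5}/(25\pi)<.92$.

If $m=1$, then $Z_1=256/(3\pi^4)<.88$. If $m=2$, then $c=3\pi/(8\sqrt2)$ and $Z_2=2^{22}/(10935\pi^6)<.4$. Finally, $\alpha_3\le4/175$ and $\beta_3\ge3/4$ give $Z_3<.07$, so that $Z_3^{1/8}<.72<\rho_2$. □

## REFERENCES

Barkhudaryan, A., Barkhudaryan, R. and Poghosyan, A. (2007), "Asymptotic Behavior of Eckhoff's Method for Fourier Series Convergence Acceleration," *Anal. Theory Appl.* 23, 228–242.

Bhatia, R. (1997), *Matrix Analysis*, New York: Springer.

Craven, P. and Wahba, G. (1979), "Smoothing Noisy Data with Spline Functions," *Numer. Math.* 31, 377–403.

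Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013), "A Risk Comparison of Ordinary Least Squares vs Ridge Regression," *J. Mach. Learn. Res.* 14, 1505–1511.

Eubank, R. L. and Speckman, P. (1987), "Data Smoothing by Polynomial-Trigonometric Regression," Department of Statistical Science, Southern Methodist University.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026), "Principal Component Regression Dominates all Monotone Spectral Filters for Linear Regression," arXiv:2609.39440.

Li, K. C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Ann. Statist.* 15, 958–975.

Muskhelishvili, N. I. (1953), *Singular Integral Equations*, Groningen: Noordhoff.

Rice, J. and Rosenblatt, M. (1983), "Smoothing Splines: Regression, Derivatives and Deconvolution," *Ann. Statist.* 11, 141–156.

Silverman, B. W. (1984), "Spline Smoothing: The Equivalent Variable Kernel Method," *Ann. Statist.* 12, 898–916.

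Speckman, P. (1985), "Spline Smoothing and Optimal Rates of Convergence in Nonparametric Regression Models," *Ann. Statist.* 13, 970–983.
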